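# Generative Modeling against a Frozen Kantorovich Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a generator trained under the Wasserstein-2 loss still converges when each Kantorovich potential is reused for $K$ gradient steps. It does whenever the data density is bounded above and below on a convex body. For every $K$ and every absolutely continuous initial law, a fixed small learning rate drives the loss to zero at almost the exponential rate of the gradient flow, and the learned map approaches the optimal transport map as the learning rate vanishes. No smoothness of the potentials is assumed, and the admissible learning rate depends only polynomially on the dimension. For discrete data, the answer changes between $K=2$ and $K=3$. Two steps per potential always give an error that vanishes with the learning rate, while three can keep the generator a fixed distance from the data forever.

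## 1. Introduction

Training a generator under the second-order Wasserstein ($W_2$) loss alternates between two tasks. One computes a Kantorovich potential from the generated law to the data distribution $\nu$, and then moves the generated points along its negative gradient. Each potential costs a full optimal transport problem, so one would like to use it more than once.

Huang and Malik [9] describe this training by the distribution-dependent ordinary differential equation (ODE)

$$dX_t=-\nabla\phi_{\mathrm{Law}(X_t)}^{\nu}(X_t)\,dt, \tag{1.1}$$

where $\phi_\mu^\nu$ is a Kantorovich potential from $\mu$ to $\nu$. Its laws converge to $\nu$ at the rate $e^{-t}$, and its Euler scheme never leaves the geodesic from the initial law to $\nu$. Their *persistent training* computes the targets of one Euler step and fits the generator to them $K$ times. They note that this differs from repeating the generator update of W2-GAN [10] $K$ times. They also give informal and numerical evidence that such repetition harms the Wasserstein GAN. Whether W2-GAN with repeated updates converges is not addressed there, nor, as far as we know, elsewhere.

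We study this question under the idealization used in the theory of [9, 10], namely exact potentials and a generator of unlimited capacity. With learning rate $\varepsilon$, one epoch is

$$X_{n+1}=\underbrace{(\mathbf i-\varepsilon\nabla\phi_n)\circ\cdots\circ(\mathbf i-\varepsilon\nabla\phi_n)}_{K\text{ times}}(X_n),\qquad \phi_n=\phi^\nu_{\mu_n},\quad \mu_n=\mathrm{Law}(X_n). \tag{1.2}$$

Thus the potential is frozen, rather than the targets. Equivalently, (1.2) is the Euler scheme for (1.1) with the law refreshed every $K$ steps.

For $K\ge2$ the geodesic structure is lost, because $\nabla\phi_n$ is evaluated at points that have already moved. This gradient may be discontinuous, so a short move can send a point toward a very different part of the data. Known stability estimates for nonsmooth transport maps are of Hölder type. They bound this error by a power of the loss smaller than one, which dominates the contraction once the loss is small.

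Our main result, Theorem 4.1, shows that the scheme nevertheless converges exactly. For example, let $\nu$ be uniform on any convex body $\Omega\subset\mathbb R^d$, and let $\mu_0$ be any absolutely continuous law on $\Omega$. There is an absolute constant $c>0$ such that, for $0<\eta\le\frac12$ and $0<\varepsilon\le\frac13$,

$$K^2\varepsilon\log(1/\varepsilon)\le c\,\eta^5d^{-28}\quad\Longrightarrow\quad W_2(\mu_n,\nu)\le 2e^{-(1-\eta)nK\varepsilon}\,W_2(\mu_0,\nu)\quad\forall n\ge0.$$

At a given small learning rate, the number of transport problems can therefore be divided by $K$ with almost no loss in the rate per generator step. The theorem covers every density bounded above and below on a convex body, as well as initial laws with unbounded support. Theorem 4.2 adds that the generated points follow the trajectories of (1.1) uniformly in time as $\varepsilon\downarrow0$.

The proof rests on a new estimate for optimal transport maps (Proposition 3.1). From an arbitrary absolutely continuous source, the optimal map onto such a $\nu$ is $L$-Lipschitz up to an error that is *linear* in the $W_2$ distance. Moreover, the error involves only the displacement of points where the map has a derivative of order at least $L$. At those points, the first step of an epoch expands volume. The generated density cannot keep decreasing along a trajectory unless it becomes very small, so a trajectory spends few epochs there (Lemma 4.1). The error caused by freezing is then small on average over many epochs (Proposition 4.1).

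Some assumption on the data is necessary. For any compactly supported $\nu$, two steps per potential reach accuracy $O(\sqrt\varepsilon)$ in every dimension (Proposition 5.1). For each $K\ge3$, however, Theorem 5.1 gives nine data points in $\mathbb R^4$ for which (1.2) can have $W_2(\mu_n,\nu)\ge1$ for all $n$, however small $\varepsilon$ is. The persistent training of [9] converges on the same data.

Section 2 formulates the scheme. Section 3 proves the estimates for a single potential, and Section 4 combines them along the scheme. Section 5 treats general data.

### 1.1 Related Work

The case $K=1$ is due to Leygonie et al. [10] and Huang and Malik [9]. In [10], the effect of an imperfect potential on one step is also bounded, assuming a uniform bound on the error in its gradient. Regression onto fixed transport targets appears in Chen et al. [6]. Sanjabi et al. [14] prove convergence to stationary points for regularized transport losses, using the smoothness that regularization provides. Mescheder et al. [12] study the local stability of smooth parametric GANs. Houdard et al. [8] show that, for discrete data, an optimal potential need not yield a gradient of the loss. Theorem 5.1 is a different phenomenon, since the first step of each epoch there is a true gradient step.

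The closest estimate to Proposition 3.1 is that of Carlier, Delalande and Mérigot [5]. They show that pushing forward by a fixed nonsmooth optimal map is $\frac13$-Hölder continuous at a source with bounded density, and that this exponent is sharp. The dependence of an optimal map on one of its marginals is also Hölder [7], with sharp exponent $\frac13$ when the other marginal is uniform on a convex body [13]. Caffarelli's regularity theory [3] requires two-sided bounds on both densities, which are not available for the generated laws.

Three ingredients below come from earlier work: McCann's Jacobian bound for interpolated gradients [11], Carlier's remainder in the Fenchel–Young inequality [4], and the observation that monotonicity spreads one large displacement over a whole ball, as in Bouchitté, Jimenez and Rajesh [2].

### 1.2 Notation

Let $\mathcal P_2^r(\mathbb R^d)$ be the set of absolutely continuous probability measures with finite second moment. We write $\mathcal L^d$ for Lebesgue measure, $\mathbf i$ for the identity map, and $B(x,r)$ for an open ball. For a random vector $Z$, set $\|Z\|:=(\mathbb E|Z|^2)^{1/2}$. For a convex function $u$, the conjugate is $u^*$ and the subdifferential is $\partial u$. Sums over $r$ run over $\{2^j:j\in\mathbb Z\}$, so that $\sum_{r\le a}r^2\le\frac43a^2$.

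## 2. Preliminaries

Throughout, $\nu$ has compact support, and $\Omega$ is the convex hull of that support. We use the following classical facts; see [1, Lemma 5.5.3, Theorems 5.5.4 and 6.2.4] and [11, Section 4 and Appendix].

- **(F1)** For $\mu\in\mathcal P_2^r(\mathbb R^d)$, the optimal plan from $\mu$ to $\nu$ is unique and is induced by the gradient of a convex function. Any such gradient that pushes $\mu$ to $\nu$ is optimal.
- **(F2)** A convex $f:\mathbb R^d\to\mathbb R$ has an Alexandrov Hessian $D^2f$ almost everywhere. If $D^2f(x)$ is invertible, then $f^*$ has gradient $x$ and Hessian $D^2f(x)^{-1}$ at $\nabla f(x)$.
- **(F3)** If $X$ has density $p$ and $f$ is as in (F2), then $\nabla f(X)$ has a density $q$ if and only if $\det D^2f(X)>0$ a.s. In that case $p(X)=q(\nabla f(X))\det D^2f(X)$ a.s.

**Definition 2.1.** A *critic* for $\mu\in\mathcal P_2^r(\mathbb R^d)$ is a convex $u:\mathbb R^d\to\mathbb R$ such that $(\nabla u)_\#\mu=\nu$ and $\partial u(\mathbb R^d)\subseteq\Omega$.

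The corresponding Kantorovich potential is $\phi=\frac12|\cdot|^2-u$. Critics always exist: if $f$ is given by (F1), take $u(x)=\sup_{y\in\operatorname{supp}\nu}\{x\cdot y-f^*(y)\}$. This is the usual convention that $\phi$ is the $c$-transform of a function on the data.

**Definition 2.2.** Let $m\ge d$. We call $\nu$ *$m$-regular* if it has a Borel density $\rho$ such that, for some $\rho_->0$ and all $y,y'\in\Omega$,

$$\rho_-\le\rho(y)\le e^m\rho_-,\qquad \rho\big((1-t)y+ty'\big)\ge\frac{\rho(y)}m\quad\text{for }0\le t\le\frac1m. \tag{2.1}$$

In this case we set $\Lambda:=512\,m^{5/2}$ and let $\kappa\ge2$ be the diameter of $\Omega$ divided by its inradius.

**Remark 2.1.** Any density on a convex body with $\sup\rho/\inf\rho\le m$ satisfies (2.1), even if it is discontinuous. For $m\ge3$, so does any density whose logarithm is $(m/\operatorname{diam}\Omega)$-Lipschitz, or is concave with oscillation at most $m$. Truncated Gaussian mixtures are thus included, and $\sup\rho/\inf\rho$ may be exponentially larger than $m$.

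### 2.1 Problem Formulation

Fix $K\in\mathbb N$, $\varepsilon\in(0,1)$, and $X_0$ with law $\mu_0\in\mathcal P_2^r(\mathbb R^d)$. Given $X_n$ with law $\mu_n$, choose any critic $u_n$ for $\mu_n$ and define

$$X_{n,0}=X_n,\qquad X_{n,k+1}=(1-\varepsilon)X_{n,k}+\varepsilon\nabla u_n(X_{n,k}),\qquad X_{n+1}=X_{n,K}. \tag{2.2}$$

This is (1.2). Each step applies the gradient of a uniformly convex function. By (F3), every $X_{n,k}$ has a density, so the scheme is well defined. Put

$$h:=1-(1-\varepsilon)^K\in[\varepsilon,K\varepsilon],\qquad t_n:=nK\varepsilon,\qquad Y_n:=\nabla u_n(X_n),\qquad V_n:=Y_n-X_n.$$

The loss is $w_n:=W_2(\mu_n,\nu)=\|V_n\|$. The effect of freezing the critic is measured by

$$D_n:=\max_{0\le k<K}|\nabla u_n(X_{n,k})-Y_n|.$$

**Lemma 2.1.** *For all $n\ge0$ and $0\le k\le K$,*

$$|X_{n,k}-X_n|\le h(|V_n|+D_n),\qquad w_{n+1}\le(1-h)w_n+h\|D_n\|. \tag{2.3}$$

*Moreover, $\operatorname{dist}(X_n,\Omega)\le(1-h)^n\operatorname{dist}(X_0,\Omega)$.*

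*Proof.* By (2.2), $X_{n,k}$ is $(1-\varepsilon)^kX_n$ plus $1-(1-\varepsilon)^k$ times a convex combination of the points $\nabla u_n(X_{n,j})\in\Omega$, $j<k$. This gives the first bound. It also gives the last, because $\operatorname{dist}(\cdot,\Omega)$ is convex. Let $\bar Y_n$ be the convex combination for $k=K$. Then

$$X_{n+1}-Y_n=-(1-h)V_n+h(\bar Y_n-Y_n). \tag{2.4}$$

As $Y_n$ has law $\nu$, the bound on $w_{n+1}$ follows. ∎

**Remark 2.2.** For $K=1$ we have $D_n=0$, and the scheme converges for all data. The same holds for the idealized persistent training of [9]. Indeed, $K$ gradient steps of size $\gamma\in(0,\frac12]$ on the squared distance to the fixed target $X_n+\varepsilon V_n$ lead to $X_n+\varepsilon(1-(1-2\gamma)^K)V_n$, which is a single Euler step.

**Remark 2.3.** Gaussians, although not compactly supported, show how $K\ge2$ differs. For $\nu=N(0,1)$ and $\mu_n=N(a,\sigma^2)$, one epoch changes the standard deviation to $\sigma(1-\varepsilon+\varepsilon/\sigma)^K$. This is unbounded as $\sigma\downarrow0$, so one epoch can increase the loss by an arbitrary factor at any learning rate. When $\sigma=1$, the mean becomes $(1-K\varepsilon)a$, so convergence requires $K\varepsilon<2$.

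In view of (2.3), our goal is to show that $\|D_n\|$ is on average a small multiple of $w_n$.

## 3. A Lipschitz Estimate for Critics

In this section, $\nu$ is $m$-regular, $X$ has a law in $\mathcal P_2^r(\mathbb R^d)$ with density $p$, and $u$ is a critic for that law. Write $Y=\nabla u(X)$, $V=Y-X$ and $w=\|V\|$. Let $S$ be the largest eigenvalue of $D^2u(X)$. For $L>0$, define

$$R_L:=\max\big\{|y'-Y|:\ x'\in\mathbb R^d,\ y'\in\partial u(x'),\ |y'-Y|\ge L|x'-X|\big\}.$$

The graph of $\partial u$ is closed and $\Omega$ is compact. Hence the maximum is attained and is an upper semicontinuous function of $(X,Y)$. By definition,

$$|y'-Y|\le L|x'-X|+R_L\qquad\text{whenever }y'\in\partial u(x'). \tag{3.1}$$

**Proposition 3.1.** *For every $L\ge\Lambda$,*

$$\|R_L\|\le\Lambda\,\big\|V\,\mathbf 1_{\{S\ge L/\Lambda\}}\big\|.$$

*In particular, $\|R_\Lambda\|\le\Lambda w$.*

*Proof.* Fix $r>0$ and set

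$$s:=\frac{4\sqrt m\,r}L,\qquad \ell_0:=\frac r{2\sqrt m},\qquad \bar t:=\frac1{2m}.$$

Since $L\ge64m^2$, we have $s/\ell_0=8m/L\le\bar t/4$. By (F2) and (F3), $u^*$ is twice differentiable $\nu$-a.e. Let $\lambda(y)$ be the smallest eigenvalue of $D^2u^*(y)$, so that $\lambda(Y)=1/S$ and $\nabla u^*(Y)=X$ a.s. Define

$$H_r:=\Big\{y:\ \lambda(y)\le\frac{64m^2}L,\quad |y-\nabla u^*(y)|\ge\frac r{32m^{3/2}}\Big\}.$$

We will show that

$$\mathbb P(r\le R_L<2r)\le16m^2\,\nu(H_r). \tag{3.2}$$

*Step 1: reduction to a fixed direction.* Suppose $r\le R_L<2r$, and let $(x',y')$ attain the maximum. Then $|x'-X|\le2r/L=s/(2\sqrt m)$. One of the $2d$ signed coordinate vectors $\mathbf e$ satisfies $\mathbf e\cdot(y'-Y)\ge|y'-Y|/\sqrt m$. Almost surely, $u$ is differentiable at all $2d$ points $X+s\mathbf e$. The subgradient inequality, used three times, gives

$$s\mathbf e\cdot\nabla u(X+s\mathbf e)\ge u(X+s\mathbf e)-u(X)\ge y'\cdot(X+s\mathbf e-x')+Y\cdot(x'-X).$$

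Subtracting $s\mathbf e\cdot Y$, we obtain

$$s\mathbf e\cdot\big(\nabla u(X+s\mathbf e)-Y\big)\ge(y'-Y)\cdot(s\mathbf e+X-x')\ge\frac{s\,|y'-Y|}{2\sqrt m}\ge s\ell_0.$$

For (3.2), it therefore suffices to prove that, for each fixed $\mathbf e$,

$$\mathbb P\big(|\hat Y-Y|\ge\ell_0\big)\le8m\,\nu(H_r),\qquad\text{where }\hat Y:=\nabla u(X+s\mathbf e). \tag{3.3}$$

*Step 2: a density bound.* For $0<t<\bar t$, let $Y^t:=(1-t)Y+t\hat Y$. This is the gradient at $X$ of the convex function $(1-t)u+tu(\cdot+s\mathbf e)$, whose Hessian at $X$ is at least $(1-t)D^2u(X)$. By (F3) and (2.1), $Y^t$ has a density $q_t$, and a.s.

$$q_t(Y^t)\le\frac{p(X)}{(1-t)^d\det D^2u(X)}=\frac{\rho(Y)}{(1-t)^d}\le2m\,\rho(Y^t).$$

Thus $\mathrm{Law}(Y^t)\le2m\,\nu$. By Fubini's theorem, almost surely $u^*$ is twice differentiable at $Y^t$ for a.e. $t\in(0,\bar t)$.

*Step 3: the segment spends time in $H_r$.* Suppose $\ell:=|\hat Y-Y|\ge\ell_0$. Put $\mathbf n:=(\hat Y-Y)/\ell$ and

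$$g(t):=\mathbf n\cdot\big(\nabla u^*(Y^t)-X\big).$$

We have $X\in\partial u^*(Y)$ and $X+s\mathbf e\in\partial u^*(\hat Y)$. Monotonicity of $\partial u^*$ then shows that $g$ is nondecreasing with values in $[0,s]$. Also $g'(t)\ge\ell\,\lambda(Y^t)$ for a.e. $t$, whence

$$\int_0^{\bar t}\lambda(Y^t)\,dt\le\frac s{\ell}\le\frac{8m}L.$$

By Markov's inequality, $Y^t$ violates the first condition in $H_r$ on a set of times of measure at most $\bar t/4$.

Next, $\mathbf n\cdot(Y^t-\nabla u^*(Y^t))=\mathbf n\cdot V+t\ell-g(t)$, and $r/(32m^{3/2})=\ell_0\bar t/8$. If $Y^t$ violates the second condition, then $t$ lies in a fixed interval of length

$$\frac{\ell_0\bar t/4+s}{\ell}\le\frac{\bar t}2.$$

So $Y^t\in H_r$ for at least a quarter of the times $t\in(0,\bar t)$. Together with Step 2, this gives

$$\frac14\,\mathbb P\big(|\hat Y-Y|\ge\ell_0\big)\le\frac1{\bar t}\int_0^{\bar t}\mathbb P(Y^t\in H_r)\,dt\le2m\,\nu(H_r),$$

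which is (3.3).

*Step 4: summation.* Since $\nu(H_r)=\mathbb P(Y\in H_r)$, (3.2) yields

$$\mathbb E R_L^2\le64m^2\,\mathbb E\Big[\mathbf 1_{\{S\ge L/(64m^2)\}}\sum_{r\le32m^{3/2}|V|}r^2\Big]\le2^{17}m^5\,\mathbb E\big[|V|^2\mathbf 1_{\{S\ge L/(64m^2)\}}\big].$$

The result follows from $\Lambda^2=2^{18}m^5$ and $\Lambda\ge64m^2$. ∎

The error in Proposition 3.1 is weighted by $|V|$. We must therefore rule out that the displacement concentrates on a different small set of points in each epoch. The next lemma gives one majorant that serves all nearby generators.

**Lemma 3.1.** *Let $U:=|V|+R_\Lambda$, so that $\|U\|\le2\Lambda w$. Let $X'$ have a law in $\mathcal P_2^r(\mathbb R^d)$, and let $Y'$ be its image under the optimal map to $\nu$. If $\|X'-X\|\le\beta w$ with $0<\beta\le1$, then*

$$|Y'-X'|\le U+F\qquad\text{for some }F\ge0\text{ with }\|F\|\le4\Lambda\sqrt\beta\,w.$$

*Proof.* Let $\Delta:=X'-X$ and $\Gamma:=u(X')+u^*(Y')-X'\cdot Y'\ge0$. As $u$ is Lipschitz and $Y'$ has the law of $Y$, all three terms are integrable, and $\mathbb Eu^*(Y')=\mathbb E[X\cdot Y-u(X)]$. Optimality of $(X',Y')$ gives $\mathbb E[X'\cdot Y']\ge\mathbb E[X'\cdot Y]$. By convexity, (3.1) and Proposition 3.1,

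$$\mathbb E\Gamma\le\mathbb E[u(X')-u(X)-Y\cdot\Delta]\le\mathbb E[(\nabla u(X')-Y)\cdot\Delta]\le(\Lambda\|\Delta\|+\Lambda w)\|\Delta\|\le2\Lambda\beta w^2.$$

Following [4], let $\tilde x$ minimize $u(x)-Y'\cdot x+\frac\Lambda2|x-X'|^2$. Then $\tilde y:=Y'+\Lambda(X'-\tilde x)$ belongs to $\partial u(\tilde x)$. The subgradient inequalities for $u$ at $\tilde x$ and for $u^*$ at $\tilde y$ give

$$\Gamma\ge-(X'-\tilde x)\cdot(Y'-\tilde y)=\Lambda|X'-\tilde x|^2.$$

Hence $|Y'-\tilde y|=\Lambda|X'-\tilde x|\le\sqrt{\Lambda\Gamma}$. Applying (3.1) to $(\tilde x,\tilde y)$, we get

$$|Y'-Y|\le R_\Lambda+\Lambda|\Delta|+2\sqrt{\Lambda\Gamma}.$$

The claim holds with $F:=(\Lambda+1)|\Delta|+2\sqrt{\Lambda\Gamma}$, because $\Lambda+1+2\sqrt2\,\Lambda\le4\Lambda$. ∎

We also need to know that points of very low density carry little of the loss.

**Lemma 3.2.** *For $\delta>0$ and $Z:=\{p(X)\le\delta\rho_-\}$,*

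$$\|V\mathbf 1_Z\|\le(2^{12d}\delta)^{1/2}\,w+8\kappa\,\|\operatorname{dist}(X,\Omega)\mathbf 1_Z\|.$$

*Proof.* Let $v:=\nabla u-\mathbf i$ and $G:=\{x:8\kappa\operatorname{dist}(x,\Omega)\le|v(x)|\}$. The event $\{X\notin G\}$ contributes at most the last term. It thus suffices to prove

$$\rho_-\int_G|v|^2\,dx\le2^{12d}w^2. \tag{3.4}$$

Let $z(x):=x+\frac12v(x)$. At any point $y$ where $u^*$ is differentiable, the inequality $(y-\nabla u(x))\cdot(\nabla u^*(y)-x)\ge0$ gives

$$|y-\nabla u(x)|\,|y-\nabla u^*(y)|\ge\tfrac14|v(x)|^2-|y-z(x)|^2.$$

Since $|y-\nabla u(x)|\le\frac12|v(x)|+|y-z(x)|$, it follows that

$$|y-\nabla u^*(y)|\ge\tfrac12|v(x)|-|y-z(x)|. \tag{3.5}$$

Place the origin at the center of a largest ball in $\Omega$. Let $G_r:=G\cap\{r\le|v|<2r\}$ be nonempty. For $x\in G_r$ we have $\operatorname{dist}(x,\Omega)\le r/(4\kappa)\le r/8$, which forces $r\le2\operatorname{diam}\Omega$. Consequently,

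$$G_r\subseteq(1+\sigma)\Omega,\qquad\sigma:=\frac r{4\operatorname{diam}\Omega}\le\frac12.$$

Let $c(x)\in\Omega$ be the midpoint between $\nabla u(x)$ and the projection of $x$ onto $\Omega$. Then $|c(x)-z(x)|\le r/16$, and $|x/(1+\sigma)-c(x)|\le\frac r4+r+\frac r{16}$.

Choose a maximal family $\{c_i\}\subseteq c(G_r)$ with mutual distances at least $r/4$. The sets $\Omega\cap B(c_i,2r)$ cover $G_r/(1+\sigma)$. The balls $B(c_i,r/8)$ are disjoint, and (3.5) gives $|y-\nabla u^*(y)|\ge r/4$ on them. By convexity of $\Omega$,

$$\mathcal L^d(\Omega\cap B(c_i,2r))\le16^d\,\mathcal L^d(\Omega\cap B(c_i,r/8)).$$

Therefore $\rho_-\mathcal L^d(G_r)\le24^d\,\mathbb P(|V|\ge r/4)$. Multiplying by $4r^2$ and summing over $r$ bounds the left side of (3.4) by $\frac{256}3\,24^dw^2\le2^{12d}w^2$. ∎

## 4. Convergence of the Scheme (2.2)

In this section, $\nu$ is $m$-regular, $0<\eta\le\frac12$, $0<\varepsilon\le\frac13$, and

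$$K^2\varepsilon\log(1/\varepsilon)\le c\,\eta^5m^{-28},\qquad c:=(12\cdot512^{11}\cdot40^5)^{-1}. \tag{4.1}$$

We group the epochs into blocks of length $N$, with the parameters

$$\theta:=\frac\eta{40},\qquad L:=\frac\theta h,\qquad\beta:=\frac{\theta^2}{\Lambda^4},\qquad N:=\Big\lfloor\frac\beta{6\Lambda h}\Big\rfloor.$$

Condition (4.1) implies

$$12\Lambda^{11}K^2\varepsilon\log(1/\varepsilon)\le\theta^5. \tag{4.2}$$

As $\varepsilon\le h\le K\varepsilon$, it follows that

$$L\ge\Lambda,\qquad\varepsilon L\le1,\qquad\varepsilon\le\frac\theta\Lambda\le2^{-12},\qquad\frac{\theta^2}{12\Lambda^5}\le Nh\le\frac12.$$

In particular, $(1-h)^{-N}\le2$.

Let $p_n$ be the density of $X_n$, and let $S_n$ be the largest eigenvalue of $D^2u_n(X_n)$. Define

$$A_n:=\{S_n\ge L/\Lambda\},\qquad Z_n:=\{p_n(X_n)\le\varepsilon^{3d}\rho_-\}.$$

**Lemma 4.1.** *Almost surely, among any $N$ consecutive epochs, the event $A_n\setminus Z_n$ occurs at most $\beta N$ times.*

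*Proof.* Write $P_n:=p_n(X_n)$. By (F3),

$$P_n=P_{n+1}\prod_{k=0}^{K-1}\det\big((1-\varepsilon)I+\varepsilon D^2u_n(X_{n,k})\big).$$

Every factor is at least $(1-\varepsilon)^d$. The factor with $k=0$ is at least $(1-\varepsilon)^d(1+\varepsilon S_n)$. It is also at least $\varepsilon^d\det D^2u_n(X_n)=\varepsilon^dP_n/\rho(Y_n)$. Hence

$$P_{n+1}\le(1-h)^{-d}\min\Big\{\frac{P_n}{1+\varepsilon S_n},\ \varepsilon^{-d}e^m\rho_-\Big\}. \tag{4.3}$$

Suppose the event occurs at epochs $n_1<\dots<n_j$ of the block, with $j\ge2$. Use the second bound in (4.3) at $n_1$, and the first at every later epoch before $n_j$. This gives

$$\varepsilon^{3d}\rho_-<P_{n_j}\le2^d\varepsilon^{-d}e^m\rho_-\,(1+\varepsilon L/\Lambda)^{-(j-2)}.$$

Thus $(1+\varepsilon L/\Lambda)^{j-2}\le\varepsilon^{-5m}$. Since $\log(1+x)\ge x/2$ on $[0,1]$ and $\varepsilon L\ge\theta/K$,

$$j\le2+\frac{10m\Lambda K\log(1/\varepsilon)}\theta\le\frac{\Lambda^2K\log(1/\varepsilon)}\theta.$$

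This bound also holds when $j<2$. Finally, the lower bound on $Nh$ and (4.2) give

$$\frac jN\le\frac{12\Lambda^7K^2\varepsilon\log(1/\varepsilon)}{\theta^3}\le\beta.\qquad∎$$

Initial mass outside $\Omega$ enters only through

$$\xi:=32\Lambda\kappa\,\sup_{n\ge0}\|\operatorname{dist}(X_0,\Omega)\mathbf 1_{Z_n}\|. \tag{4.4}$$

**Proposition 4.1.** *For every integer $b\ge0$,*

$$\frac1N\sum_{n=b}^{b+N-1}\|D_n\|\le\frac12\big(\eta\,w_b+\xi(1-h)^b\big).$$

*Proof.* Apply (3.1) to the critic $u_n$ and use (2.3). This gives $D_n\le\theta(|V_n|+D_n)+R_L$, where $R_L$ refers to $X_n$ and $u_n$. As $\theta\le\frac12$, Proposition 3.1 yields

$$\|D_n\|\le2\theta w_n+2\Lambda\|V_n\mathbf 1_{A_n}\|. \tag{4.5}$$

In particular, $\|X_{n+1}-X_n\|\le3\Lambda h\,w_n$ by (2.3). We also have $w_n\le w_b+\|X_n-X_b\|$ and $6\Lambda Nh\le\beta\le1$. Induction on $n$ therefore gives

$$\|X_n-X_b\|\le\beta w_b\quad\text{and}\quad w_n\le2w_b\qquad\text{for }b\le n\le b+N.$$

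Now use Lemma 3.1 with $X=X_b$ and $X'=X_n$. It gives $|V_n|\le U+F_n$, where $U$ does not depend on $n$, $\|U\|\le2\Lambda w_b$, and $\|F_n\|\le4\theta w_b/\Lambda$. Hence

$$\|V_n\mathbf 1_{A_n}\|\le\|U\mathbf 1_{A_n\setminus Z_n}\|+\frac{4\theta}\Lambda w_b+\|V_n\mathbf 1_{Z_n}\|.$$

For the first term, the Cauchy–Schwarz inequality and Lemma 4.1 give

$$\frac1N\sum_{n=b}^{b+N-1}\|U\mathbf 1_{A_n\setminus Z_n}\|\le\Big(\mathbb E\Big[\frac{U^2}N\sum_{n=b}^{b+N-1}\mathbf 1_{A_n\setminus Z_n}\Big]\Big)^{1/2}\le\sqrt\beta\,\|U\|\le\frac{2\theta}\Lambda w_b.$$

For the last term, apply Lemma 3.2 with $\delta=\varepsilon^{3d}$, noting that $(2^{12}\varepsilon^3)^{d/2}\le\varepsilon$. With Lemma 2.1, this gives

$$\|V_n\mathbf 1_{Z_n}\|\le\varepsilon w_n+\frac{\xi(1-h)^n}{4\Lambda}\le\frac{2\theta}\Lambda w_b+\frac{\xi(1-h)^b}{4\Lambda}.$$

The average of (4.5) over the block is thus at most $20\theta w_b+\frac12\xi(1-h)^b$. ∎

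We can now prove the main result.

**Theorem 4.1.** *Let $\nu$ be $m$-regular. Let $K\in\mathbb N$, $0<\eta\le\frac12$ and $0<\varepsilon\le\frac13$ satisfy (4.1). Then, for every $\mu_0\in\mathcal P_2^r(\mathbb R^d)$, every choice of critics in (2.2), and all $n\ge0$,*

$$W_2(\mu_n,\nu)\le2e^{-(1-\eta)t_n}\Big(W_2(\mu_0,\nu)+32\Lambda\kappa(1+t_n)\,\|\operatorname{dist}(X_0,\Omega)\|\Big).$$

*In particular, if $\mu_0(\Omega)=1$, then $W_2(\mu_n,\nu)\le2e^{-(1-\eta)nK\varepsilon}\,W_2(\mu_0,\nu)$.*

*Proof.* Let $\tilde w_n:=(1-h)^{-n}w_n$. For $b\le n\le b+N$, (2.3), Proposition 4.1 and $(1-h)^{-N}\le2$ give

$$\tilde w_n\le(1+\eta Nh)\,\tilde w_b+\xi Nh.$$

Iterating over $j=\lceil n/N\rceil$ blocks, we obtain

$$\tilde w_n\le e^{\eta jNh}\,(w_0+\xi jNh). \tag{4.6}$$

It remains to use $jNh\le1+t_n$, $(1-h)^n\le e^{-t_n}$, $e^\eta\le2$, and (4.4). ∎

### 4.1 The Learned Map

In applications such as domain adaptation, the pairing of inputs with outputs matters as well as the output law. Let $T$ be the optimal transport map from $\mu_0$ to $\nu$. ODE (1.1) is solved by

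$$X^*_t:=e^{-t}X_0+(1-e^{-t})\,T(X_0),$$

whose laws form the gradient flow of [9]. The next result compares the scheme with this process over the whole time axis.

**Theorem 4.2.** *Let $\nu$ be $m$-regular and $\mu_0\in\mathcal P_2^r(\mathbb R^d)$.*

*(i) Under the assumptions of Theorem 4.1, $X_n$ converges in $L^2$ to some $X_\infty$ with law $\nu$. If $\mu_0(\Omega)=1$, then $\|X_\infty-X_0\|\le(1+C\eta)\,W_2(\mu_0,\nu)$ for an absolute constant $C$.*

*(ii) Let $\varepsilon\downarrow0$, and let $K$ vary so that $K^2\varepsilon\log(1/\varepsilon)\to0$. Then, for any choice of critics,*

$$\sup_{n\ge0}\|X_n-X^*_{t_n}\|\to0\qquad\text{and}\qquad\|X_\infty-T(X_0)\|\to0.$$

*Proof.* (i) Set $\mathcal D:=h\sum_{n\ge0}\|D_n\|$ and $s_j:=jNh$. By (4.6), $w_{jN}\le e^{-s_j/2}(w_0+\xi s_j)$. Summing Proposition 4.1 over the blocks and using $Nh\le\frac12$, we get

$$\mathcal D\le\frac{Nh}2\sum_{j\ge0}e^{-s_j/2}\big(\eta w_0+\xi(1+s_j)\big)\le C_0(\eta w_0+\xi) \tag{4.7}$$

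with $C_0$ absolute. By (2.3),

$$\|X_{j+1}-X_j\|\le hw_j+h\|D_j\|\le w_j-w_{j+1}+2h\|D_j\|.$$

So $X_n$ converges in $L^2$, and

$$\|X_\infty-X_n\|\le w_n+2\mathcal D. \tag{4.8}$$

The limit has law $\nu$ by Theorem 4.1. If $\mu_0(\Omega)=1$, then $\xi=0$, and (4.7) and (4.8) give the stated bound.

(ii) We may let $\eta\to0$ while keeping (4.1). If $\Omega\subseteq B(0,M)$, then $|X_n|\le\max\{|X_0|,M\}$, so

$$\mathbb P(Z_n)\le\mathbb P(|X_0|>M)+\varepsilon^{3d}\rho_-\,\mathcal L^d(B(0,M)).$$

Hence $\sup_n\mathbb P(Z_n)\to0$. As $\operatorname{dist}(X_0,\Omega)\in L^2$, we get $\xi\to0$, and then $\mathcal D\to0$ by (4.7).

The laws of $(X_0,T(X_0),X_\infty)$ are tight. By (4.8) with $n=0$, the first and third coordinates of any weak limit are optimally coupled. By (F1), its second and third coordinates then agree. As $\Omega$ is bounded, this proves $\|X_\infty-T(X_0)\|\to0$.

Let $a:=(1-h)^n$. Iterating (2.3) gives $w_n\le aw_0+\mathcal D$ and $h\sum_{j<n}w_j\le(1-a)w_0+\mathcal D$. Thus, uniformly in $n$,

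$$\|X_n-X_0\|\le(1-a)w_0+o(1),\qquad\|X_n-T(X_0)\|\le aw_0+o(1).$$

Since $\|X_0-T(X_0)\|=w_0$, we conclude that

$$\|X_n-aX_0-(1-a)T(X_0)\|^2=a\|X_n-X_0\|^2+(1-a)\|X_n-T(X_0)\|^2-a(1-a)w_0^2=o(1).$$

Finally, $a=(1-\varepsilon)^{nK}$ differs from $e^{-t_n}$ by $o(1)$, uniformly in $n$. ∎

## 5. General Data Distributions

We now assume only that $\nu$ has compact support. It may, for instance, be a finite training set. A second step against the same critic still does little harm.

**Proposition 5.1.** *Suppose $K=2$ or $d=1$. For every $\varepsilon\in(0,1)$, every $\mu_0\in\mathcal P_2^r(\mathbb R^d)$, and every choice of critics,*

$$W_2^2(\mu_n,\nu)\le e^{-2t_n}\,W_2^2(\mu_0,\nu)+K\varepsilon\,(\operatorname{diam}\Omega)^2\qquad\forall n\ge0.$$

*Proof.* We claim that $V_n\cdot(\nabla u_n(X_{n,k})-Y_n)\ge0$ for all $k<K$. For $k=1$, this follows from monotonicity of $\nabla u_n$, because $X_{n,1}-X_n=\varepsilon V_n$. For $d=1$, the step map in (2.2) is increasing. The sequence $(X_{n,k})_k$ is then monotone in the direction of $V_n$, which gives the claim for every $k$.

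The cross term in the square of (2.4) is therefore nonpositive, and

$$w_{n+1}^2\le(1-h)^2w_n^2+h^2(\operatorname{diam}\Omega)^2.$$

Iterate this, using $h^2/(1-(1-h)^2)\le h\le K\varepsilon$. ∎

A third step can point against the first. This is enough to trap the generator far from the data.

**Theorem 5.1.** *For every $K\ge3$, there is a uniform distribution $\nu$ on nine points of $\mathbb R^4$ with the following property. For every sufficiently small $\varepsilon>0$, there are $\mu_0\in\mathcal P_2^r(\mathbb R^4)$ and critics in (2.2) such that*

$$W_2(\mu_n,\nu)\ge1\qquad\forall n\ge0.$$

*Each critic has the form $u(x)=\max_{q\in\operatorname{supp}\nu}\{q\cdot x-b_q\}$.*

*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$ and let $\omega:=e^{2\pi i/3}$. For $j\in\mathbb Z/3\mathbb Z$, set

$$x_j:=\omega^j(4,0),\qquad y_j:=\omega^j(2,1),\qquad z_j^\pm:=\omega^j(a,\,b\pm iM),$$

where

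$$a:=\frac{8K-1}{K-2}>8,\qquad b:=-\frac{4K+1}{2K-4}<0,$$

and $M$ is a large number depending only on $K$. Let $\nu$ be uniform on the points $y_j$ and $z_j^\pm$. We will keep the mass assigned to $y_j$ near $x_j$.

*Step 1: a periodic motion.* Associate one particle with each data point. At each step, the particle moves by $x\mapsto(1-\varepsilon)x+\varepsilon q$ toward a prescribed data point $q$. The schedule repeats every six epochs, which are labeled $(j,\pm)$. In epoch $(j,\pm)$, the particle of $y_j$ takes one step toward $y_j$, one toward $y_{j\pm1}$, and $K-2$ toward $z_j^\pm$. Every other particle takes all $K$ steps toward its own data point.

Each particle has a unique periodic orbit, and we start it on that orbit. The particle of $z_j^\pm$ stays at $z_j^\pm$. Each position of the particle of $y_j$ is a weighted mean of its $6K$ targets, with weights tending to $1/(6K)$ as $\varepsilon\downarrow0$. The choice of $a$ and $b$ gives

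$$(4K+2)y_j+y_{j+1}+y_{j-1}+(K-2)(z_j^++z_j^-)=6K\,x_j.$$

So this whole orbit tends to $x_j$ as $\varepsilon\downarrow0$.

*Step 2: the critics.* Multiplication by $\omega$ and complex conjugation preserve the configuration. It is therefore enough to treat epoch $(0,+)$, using only the limits found in Step 1. Write $z:=z_0^+$. Let $p,p',p''$ be the first three positions of the particle of $y_0$ in this epoch. Define $u:=\max_qf_q$, where $f_q(x):=q\cdot(x-p)-c_q$ and

$$c_{y_0}=0,\qquad c_{y_1}=2\varepsilon,\qquad c_z=\frac{M\varepsilon}2,\qquad c_{y_2}=6,\qquad c_q=7a\ \text{ for the other five points}.$$

We check that, before each step, the prescribed target of each particle is the unique maximizer of $q\mapsto f_q$ at its position.

First consider the six stationary particles. The directions $\pm i\omega^j$ are at least $60^\circ$ apart. At a point $q\in\{z_j^\pm\}$, we thus have $f_q(q)=M^2+O(M)$, while $f_{q'}(q)\le\frac12M^2+O(M)$ for $q'\ne q$. The implied constants depend only on $K$, so the claim holds for large $M$.

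Next consider the particles of $y_1$ and $y_2$. As $\varepsilon\downarrow0$,

$$(f_{y_0},f_{y_1},f_{y_2},f_z)\to(-12,\,12,\,-6,\,-6a)\ \text{ at }x_1,\qquad(f_{y_0},f_{y_1},f_{y_2},f_z)\to(-12,\,0,\,6,\,-6a)\ \text{ at }x_2.$$

The other five limits are at most $-a$ at both points. So the claim holds for these particles when $\varepsilon$ is small.

Finally, consider the particle of $y_0$. At $x_0$, the functions $f_{y_0},f_{y_1},f_z$ tend to zero, and the others have negative limits. Moreover,

$$\frac{p'-p}\varepsilon\to(-2,1),\qquad\frac{p''-p}\varepsilon\to\Big(-7+i\sqrt3,\ \frac{1+i\sqrt3}2\Big).$$

The limits of $f_q/\varepsilon$ are therefore as follows.

| | $q=y_0$ | $q=y_1$ | $q=z$ |
|---|---|---|---|
| at $p$ | $0$ | $-2$ | $-M/2$ |
| at $p'$ | $-3$ | $-1/2$ | $-2a+b-M/2$ |
| at $p''$ | $-27/2$ | $17/2$ | $-7a+b/2+(\sqrt3-1)M/2$ |

For large $M$ and then small $\varepsilon$, the unique maximizers are $y_0$, $y_1$ and $z$, in that order. The set where $f_z$ is the strict maximum is convex and contains both $p''$ and $z$. It hence contains the remaining positions in the epoch.

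*Step 3: an absolutely continuous initial law.* Step 2 involves finitely many strict inequalities over one period. They remain valid on balls of some common positive radius around the periodic orbits. Let $\mu_0$ be the equal mixture of the uniform laws on such balls around the nine initial positions, with radius at most $\varepsilon$.

Each step of (2.2) moves the center of each ball as in Step 1 and multiplies its radius by $1-\varepsilon$. At the start of every epoch, $\nabla u$ maps each ball to its own data point, so $u$ is a critic for $\mu_n$. By (F1), uniformly in $n$,

$$W_2^2(\mu_n,\nu)=\frac13|x_0-y_0|^2+o(1)=\frac53+o(1)\qquad\text{as }\varepsilon\downarrow0.\qquad∎$$

### 5.1 Discussion: Should One Freeze the Targets or the Critic?

Freezing the targets, as in [9], is safe for all data and all $K$ (Remark 2.2). Freezing the critic is safe for regular data at a small enough learning rate (Theorem 4.1), but not for all data once $K\ge3$. Theorem 5.1 is a worst-case statement. Its initial law depends on $\varepsilon$, and its critics are chosen among the many exact ones. It shows that no bound like Proposition 5.1, which is uniform in both choices, extends to $K\ge3$ in dimension four.

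We do not claim that condition (4.1) is sharp. Its constant and its power of $m$ have not been optimized. It allows $K$ up to order $(\varepsilon\log(1/\varepsilon))^{-1/2}$, while the obstruction in Remark 2.3 appears only at $K=2/\varepsilon$. The extra factor of $K$ arises in Lemma 4.1, which uses the expansion of only the first step in each epoch. Whether a small value of $K\varepsilon$ alone suffices for regular data remains open.
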